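\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cQ{{\mathcal Q}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\Cc{\cC_{\rm const}}
\def\ur{{\underline r}}
\def\rank{{\rm rank}}
\def\dist{{\rm dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[An obstruction to $\cL^2$ minimization near typical data]
{A sharp topological obstruction to global $\cL^2$ minimization near typical training data in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the training of a Deep Learning (DL) network with $K$ parameters on $N$ inputs in $\R^M$. The geometrically adapted gradient flow of T. Chen minimizes the $\cL^2$ cost at a uniform exponential rate for as long as a rank condition holds. We prove that this condition fails close to typical training data unless $K$ is nearly as large as $MN$, and that no other choice of Riemannian metric restores convergence. For unit-size inputs of Gaussian type, one can with high probability move every input by at most $\sqrt{(K+N)/(MN)}$, up to logarithmic factors, and keep all labels, so that training on the perturbed data never fits these same data appreciably better than a constant function. This holds for every architecture, and for every training procedure that depends continuously on the inputs. Conversely, we construct networks for which the adapted flow keeps full rank and reaches zero loss under all perturbations that are smaller by logarithmic factors. The proof combines a coincidence theorem on products of spheres with a transport inequality for Gaussian measure in the maximum norm.
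\\ \\
MSC classes: 68T07, 55M20, 60E15
\end{abstract}

\maketitle

\section{Introduction and Main Results}

A gradient flow is determined by a cost function together with a Riemannian metric. In \cite{chen}, Chen uses the freedom in the choice of metric to construct a geometrically adapted flow for Deep Learning (DL) networks, along which the $\cL^2$ cost decays at a uniform exponential rate. The result is conditional: the Jacobian of the network must keep full rank along the orbit. For $K$ parameters, $N$ training inputs in $\R^M$, and outputs in $\R^Q$, this requires $K\geq QN$. It is natural to ask whether a suitable metric can make convergence unconditional at that level of overparametrization, at least for all data close to typical ones.

We show that this is impossible, and we determine, up to logarithmic factors, how many parameters are needed. To remain trainable when each input may be displaced by a fraction $\epsilon$ of its length, a network needs about $\epsilon^2MN$ parameters. Below this number, typical data admit a perturbation on which training makes essentially no progress beyond the best constant function. Theorem \ref{thm-main} proves this for arbitrary continuous training procedures. Theorem \ref{thm-flow} gives the consequence for gradient flows in any metric, and shows that the adapted flow loses rank in finite time. Theorem \ref{thm-sharp} shows that the adapted flow attains the threshold, for fixed $Q$.

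For unperturbed random data, a number of parameters close to $N$ suffices to make the Neural Tangent Kernel (NTK) of \cite{jgh} invertible, and to reach zero loss, \cite{bam,mz}. Our results show that the data covered by such theorems lie within distance about $M^{-1/2}$ of data on which training fails.

The scale $\sqrt{K/(MN)}$ is that of the law of robustness, conjectured by Bubeck, Li and Nagaraj \cite{bln}, and proved by Bubeck and Sellke \cite{bs} for Lipschitz parametrizations with polynomially bounded weights. That law says that a function which fits noisy labels has a Lipschitz constant of order at least $\sqrt{MN/K}$, up to logarithms. It concerns the function obtained after training, and leaves open whether {\em retraining} on perturbed inputs restores the fit. We prove that retraining cannot be relied upon to do so. We need no label noise, no bound on the weights, and no Lipschitz bound on the parametrization. Instead, we assume continuity of the training procedure, so neither result contains the other.

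The closest topological precursor is the theorem of Boltyanskii, Ryshkov and Shashkin on regular embeddings, \cite{brs}. For even $N$ and $K<(M+1)N/2$, it implies that at any given parameter vector, the Jacobian loses rank for {\em some} set of $N$ distinct inputs. It gives no information near typical data, and does not apply to data dependent initializations. Borsuk--Ulam arguments also give lower bounds for continuous approximation schemes, \cite{dhm}, and for replicable learning, \cite{bhhlt,ccmy}. In the literature on data poisoning, input perturbations designed to stall gradient descent were studied experimentally in \cite{szm}, and concentration of measure was used in \cite{mdm} to amplify failures which already have non-negligible probability. Here, failure on unperturbed data may have probability zero.

\subsection{Definition of the mathematical model}

A {\em network with $K$ parameters} will mean any continuous map
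\begin{equation}
 f:\R^K\times\R^M\rightarrow\R^Q\,,\qquad (\theta,x)\mapsto f_\theta(x)\,.
\end{equation}
This includes the DL networks of \cite{chen}, of any depth and widths, where $\theta$ lists the weights and biases. We fix labels $y_1,\dots,y_N\in\R^Q$ with $|y_j|\leq1$, where $N\geq2$ and $|\cdot|$ is the Euclidean norm. The training inputs form a point
\begin{equation}
 X=(x_1,\dots,x_N)\in\cX:=(\R^M)^N\,,\qquad \|X\|:=\max_j|x_j|\,.
\end{equation}
Thus $\|X'-X\|\leq\epsilon$ means that {\em every} input is displaced by at most $\epsilon$. Distances in $\cX$ always refer to this norm. The $\cL^2$ cost, and the cost of the best constant function, are
\begin{equation}
 \cC[\theta,X]:=\frac1{2N}\sum_{j=1}^N|f_\theta(x_j)-y_j|^2\,,\qquad
 \Cc:=\min_{y\in\R^Q}\frac1{2N}\sum_{j=1}^N|y-y_j|^2\leq\frac12\,.
\end{equation}

Let $\gamma_M$ denote the standard Gaussian measure on $\R^M$. We make the following assumption on the inputs, with constants $\Lambda>0$ and $\beta\geq1$.
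\begin{itemize}
\item[(A)] $x_j=\Phi(\zeta_j)$, where $\Phi:\R^M\to\R^M$ has Lipschitz constant at most $\Lambda/\sqrt M$, and $\zeta_1,\dots,\zeta_N$ are independent, with densities at most $\beta$ relative to $\gamma_M$.
\end{itemize}
The basic example is that of independent Gaussian inputs with covariance $M^{-1}{\bf 1}$. Then $\Lambda=\beta=1$ and $|x_j|\approx1$.

The constant $\beta$ allows the labels to depend on the inputs. Suppose that the pairs $(\zeta_j,y_j)$ are i.i.d., that $\zeta_j$ has law $\gamma_M$, and that each class has probability at least $1/\beta$. Then (A) holds conditionally on the labels, even if the label is a deterministic function of the input.

Throughout, $C$ denotes universal constants, and $0<\delta,\eta<\frac12$.

\subsection{Continuous training procedures}

A {\em training map} is a continuous map $\Theta:\cD\to\R^K$ defined on an open set $\cD\subseteq\cX$. It assigns trained parameters to the inputs, and $\cD$ is the set on which the procedure returns an answer. It may depend on the labels and on the law of $X$ in any way.

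For a $C^1$ network, a fixed number of steps of gradient descent, of a momentum method, or of a damped Gauss--Newton method defines a training map with $\cD=\cX$. So does stochastic gradient descent, once the random seed is fixed.

\begin{theorem}\label{thm-main}
Assume {\rm (A)}, and let
\begin{equation}\label{eq-eps}
 \epsilon:=\frac{C\Lambda}{\delta^2}\,\log^2\Big(\frac{\beta KMN}{\delta\eta}\Big)\,\sqrt{\frac{K+N}{MN}}
\end{equation}
for a sufficiently large universal constant $C$. Fix any network with $K$ parameters and any training map $\Theta:\cD\to\R^K$. Then, with probability at least $1-\eta$, there exists $X'\in\cX$ with $\|X'-X\|\leq\epsilon$ such that either $X'\notin\cD$, or
\begin{equation}
 \cC[\Theta(X'),X']\;\geq\;\Cc-\delta\,.
\end{equation}
\end{theorem}

The network is both trained and evaluated on $X'$, so this is a failure of optimization. It is not caused by a lack of expressivity. For Gaussian inputs, large $M$ and small $\epsilon$, the perturbed inputs remain distinct. Any $N$ distinct inputs can be interpolated with $O(M+QN)$ parameters, by first projecting them onto a suitable line.

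Theorem \ref{thm-general} extends the result to other loss functions. For balanced binary labels, Corollary \ref{cor-acc} shows that the training accuracy can be reduced to $\frac12+\delta$.

\subsection{Gradient flows in an arbitrary metric}

By a {\em descent flow}, we mean an initial value problem
\begin{equation}\label{eq-flow}
 \partial_s\theta(s)=V(\theta(s),X)\,,\qquad\theta(0)=\theta_0(X)\,,
\end{equation}
along whose solutions $\cC[\theta(s),X]$ is non-increasing. Here, $\theta_0:\cX\to\R^K$ is continuous, and $V$ is continuous and locally Lipschitz in $\theta$ on an open set $\Omega\subseteq\R^K\times\cX$. We write $\theta(s,X)$, $0\leq s<s_{\max}(X)$, for the maximal solution in $\Omega$. We set $s_{\max}(X)=0$ if $(\theta_0(X),X)\notin\Omega$.

For activations with Lipschitz derivative, as in \cite{chen}, this covers the gradient flow in every locally Lipschitz Riemannian metric. The metric may depend on the data, and may be defined only on an open set.

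It also covers the geometrically adapted flow. Let $\ur=(f_\theta(x_j)-y_j)_j\in\R^{QN}$ denote the residual, and $D\in\R^{QN\times K}$ its Jacobian in $\theta$. The standard and the adapted flow are
\begin{equation}\label{eq-twoflows}
 \partial_s\theta=-\frac1ND^T\ur
 \qquad{\rm and}\qquad
 \partial_s\theta=-\frac1ND^T(DD^T)^{-1}\ur\,,
\end{equation}
respectively, the latter on $\Omega=\{\rank(D)=QN\}$. Along the adapted flow, one has $\partial_s\ur=-\ur/N$, so that the cost decays as $e^{-2s/N}$, \cite{chen}.

\begin{theorem}\label{thm-flow}
Assume {\rm (A)}, let $\epsilon$ be as in \eqref{eq-eps}, and fix any descent flow. With probability at least $1-\eta$, there exists $X'$ with $\|X'-X\|\leq\epsilon$ such that
\begin{equation}\label{eq-stall}
 \cC[\theta(s,X'),X']\geq\Cc-\delta\qquad\text{for all }\;0\leq s<s_{\max}(X')\,.
\end{equation}
For the geometrically adapted flow and $\delta<\Cc$, it follows that either the rank condition fails at the initial point, or
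\begin{equation}\label{eq-blowup}
 s_{\max}(X')\leq\frac N2\log\frac{\cC[\theta_0(X'),X']}{\Cc-\delta}
 \qquad\text{and}\qquad
 \liminf_{s\nearrow s_{\max}(X')}\lambda_{\min}(DD^T)=0\,.
\end{equation}
\end{theorem}

\subsection{Optimality of the radius}

The next theorem shows that the rank condition can be maintained along the entire orbit, simultaneously for all perturbations of a slightly smaller size.

\begin{theorem}\label{thm-sharp}
Let $\sigma:\R\to\R$ be real analytic and not a polynomial, and let the $x_j$ be independent centered Gaussians with covariance $M^{-1}{\bf 1}$. Let $k_0:=\lceil16\log(MN^2/\eta)\rceil$, and let $m$ be an integer with $1\leq m\leq M/k_0$.

There exist a sparsely connected network with one hidden layer, activation $\sigma$, and $K\leq CQNmk_0^2$ parameters, and an initial point $\theta_0$ independent of inputs and labels, such that the following holds with probability at least $1-\eta$. For all labels with $|y_j|\leq1$, and all $X'$ with
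\begin{equation}\label{eq-eps0}
 \|X'-X\|\leq\epsilon_0:=\frac13\sqrt{\frac{mk_0}{M}}\,,
\end{equation}
both flows in \eqref{eq-twoflows} satisfy $\rank(D)=QN$ for all $s\geq0$, and converge to a point of zero cost.
\end{theorem}

Here $\epsilon_0\geq\sqrt{K/(CQk_0MN)}$. For fixed $Q$ and $\delta$, the radius \eqref{eq-eps} is therefore optimal up to logarithmic factors, in the whole range from $K\approx Nk_0^2$ to $K\approx MNk_0$.

\begin{remark}
The perturbation in Theorems \ref{thm-main} and \ref{thm-flow} depends on the training procedure, including its random seed. We prove its existence, and do not give an efficient algorithm to find it. The theorems do not cover discontinuous procedures, such as discrete gradient descent with an unmollified ReLU activation.
\end{remark}

\subsection{Outline of the proof}

We divide the samples into small groups, and move the inputs of each group through a low dimensional manifold on which they can trade places. In Section \ref{sec-top}, we show that on the product of these manifolds, every training map has a point at which almost no group is fitted better than by a constant.

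If the manifolds are placed at random, the location of this point has a law which is {\em spread}: each set of inputs has a controlled density relative to Gaussian measure. In Section \ref{sec-transport}, we prove that a spread law can be coupled to Gaussian measure so that every input moves only a little.

Section \ref{sec-main} combines these two facts, and Section \ref{sec-sharp} proves Theorem \ref{thm-sharp}. The principle that a topologically unavoidable set is close to most points is that of Gromov's waist theorem, \cite{gro}. The latter concerns the Euclidean distance, which on $\cX$ would only control the mean square displacement of the inputs.

\section{A coincidence theorem on products of spheres}\label{sec-top}

Let $a\geq1$. The group $G:=\{\pm1\}^a$ acts freely on $P:=(S^k)^a$, by sign changes in the factors. In this section, homology and cohomology have coefficients in $\Z_2$.

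\begin{theorem}\label{thm-top}
Let $n,\ell\geq1$ be integers, and $k=2\ell(2^a-1)$. Let $\Theta:P^n\to\R^K$ and $\psi_1,\dots,\psi_n:\R^K\times P\to\R$ be continuous, and assume that
\begin{equation}\label{eq-orbit}
 \min_{g\in G}\psi_i(\theta,gv)\leq0\qquad\text{for all }\;i,\;\theta\in\R^K,\;v\in P\,.
\end{equation}
Then there exists $u=(u_1,\dots,u_n)\in P^n$ such that $\psi_i(\Theta(u),u_i)>0$ holds for at most $K/\ell$ indices $i$.
\end{theorem}

We first prove a Borsuk--Ulam statement for multivalued maps. Its case $a=1$ is contained in \cite[Theorem 2.4]{ssst}. The characteristic class computation is the usual one for products of spheres, see \cite{fh}.

\begin{lemma}\label{lem-bu}
Let $d\geq1$ and $k\geq(2^a-1)d$. Let $\Sigma$ be a closed smooth manifold of dimension $ak$, let $p:\Sigma\to P$ be continuous with mod $2$ degree one, and let $h:\Sigma\to\R^d$ be continuous. Then there exist $v\in P$ and points $c_g\in\Sigma$, $g\in G$, such that $p(c_g)=gv$, and $h(c_g)$ is independent of $g$.
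\end{lemma}

\begin{proof}
Let $p^G:\Sigma^G\to P^G$ be the product of $2^a$ copies of $p$. Consider the submanifold $\Delta:=\{(gv)_{g\in G}\,|\,v\in P\}$ of $P^G$, and let $W:=(p^G)^{-1}(\Delta)$. The components of any point of $W$ are pairwise distinct, because $G$ acts freely on $P$. Hence, by the multijet transversality theorem for $0$-jets, \cite[Theorem II.4.13]{gg}, the smooth maps $p$ for which $p^G$ is transverse to $\Delta$ are uniformly dense. The conclusion of the lemma passes to uniform limits of $p$ by compactness, so we may assume that $p$ is such a map.

Then $W$ is a closed manifold of dimension $ak$. The group $G$ acts on it by $(g'c)_g=c_{gg'}$. The map $q:W\to P$, $q(c):=p(c_1)$, is equivariant, so this action is free.

By Sard's theorem, there is $v\in P$ such that all $gv$ are regular values of $p$. Then $v$ is a regular value of $q$, and
\begin{equation}
 q^{-1}(v)=\prod_{g\in G}p^{-1}(gv)
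\end{equation}
has odd cardinality. Therefore, the induced map $\bar q:W/G\to P/G=(\R P^k)^a$ has mod $2$ degree one. By Poincar\'e duality, $\bar q^*$ is injective on
\begin{equation}\label{eq-ring}
 H^*(P/G)=\Z_2[t_1,\dots,t_a]/(t_1^{k+1},\dots,t_a^{k+1})\,.
\end{equation}

For $\emptyset\neq I\subseteq\{1,\dots,a\}$, let $\chi_I(g):=\prod_{b\in I}g_b$, and let $\xi_I$ be the associated real line bundle over $P/G$. Its first Stiefel--Whitney class is $\sum_{b\in I}t_b$. The top Stiefel--Whitney class of $\xi:=\bigoplus_I\xi_I^{\oplus d}$ is thus
\begin{equation}
 \prod_{I\neq\emptyset}\Big(\sum_{b\in I}t_b\Big)^d\,.
\end{equation}
This is a nonzero polynomial of degree $(2^a-1)d\leq k$, so it is nonzero in \eqref{eq-ring}. Consequently, every continuous section of $\bar q^*\xi$ has a zero.

The functions $h_I(c):=\sum_g\chi_I(g)h(c_g)$ satisfy $h_I(g'c)=\chi_I(g')h_I(c)$, and together they define such a section. At a zero, all nontrivial Fourier coefficients of $g\mapsto h(c_g)$ vanish, so this function is constant.
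\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-top}]
It suffices to find, for each $\kappa>0$, a point $u$ at which $\psi_i(\Theta(u),u_i)>\kappa$ for at most $K/\ell$ indices. Any limit point as $\kappa\to0$ then has the asserted property. By uniform continuity, we can choose $r>0$ such that
\begin{equation}\label{eq-unif}
 |\psi_i(\theta,v)-\psi_i(\theta',v)|\leq\kappa
\end{equation}
for all $i$ and $v$, whenever $\theta,\theta'\in\Theta(P^n)$ lie in a common cube of side $r$.

{\em Step 1: Reduction of the dimension.} We use shifted grids, as in the work of Kolmogorov and Ostrand, \cite{ost}. For $m=1,\dots,n\ell$, the $m$-th grid consists of the disjoint open cubes
\begin{equation}
 r\Big(z+\frac m{n\ell}(1,\dots,1)+(0,1)^K\Big)\,,\qquad z\in\Z^K\,.
\end{equation}
It misses a point only if some coordinate of that point lies in $r(\Z+\frac m{n\ell})$. Hence each point is missed by at most $K$ grids.

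Distribute the grids among the indices $i=1,\dots,n$, with $\ell$ grids each, and let $\cQ_i$ be the set of cubes in the grids of index $i$. Choose distinct real numbers $t_U$, $U\in\cQ_i$, and define the continuous maps
\begin{equation}
 \pi_i(\theta):=\sum_{U\in\cQ_i}\dist(\theta,\R^K\setminus U)\,(1,t_U,\dots,t_U^{2\ell-1})\;\in\R^{2\ell}\,.
\end{equation}
At each point, at most $\ell$ terms are nonzero. Any $2\ell$ of the Vandermonde vectors are linearly independent. It follows that:
\begin{itemize}
\item[(i)] $\pi_i(\theta)=0$ only if all $\ell$ grids of index $i$ miss $\theta$. For given $\theta$, this happens for at most $K/\ell$ indices $i$.
\item[(ii)] If $\pi_i(\theta)=\pi_i(\theta')\neq0$, then $\theta$ and $\theta'$ lie in a common cube.
\end{itemize}
By (i), it is enough to show that the open sets
\begin{equation}
 V_i:=\{u\in P^n\,|\,\psi_i(\Theta(u),u_i)>\kappa\,,\;\pi_i(\Theta(u))\neq0\}
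\end{equation}
do not cover $P^n$. Assume that they do.

{\em Step 2: A cycle in one of the sets $V_i$.} Let $\omega_i\in H^{ak}(P^n)$ be the pullback of the generator of $H^{ak}(P)$ under the projection ${\rm pr}_i$. By the K\"unneth formula, $\omega_1\cdots\omega_n\neq0$. If each $\omega_i$ vanished on $V_i$, it would lift to $H^*(P^n,V_i)$, and the product would lift to $H^*(P^n,\bigcup_iV_i)=0$. Hence $\omega_i|_{V_i}\neq0$ for some $i$, and $\omega_i$ pairs nontrivially with a class in $H_{ak}(V_i)$.

By Thom's theorem \cite{thom}, every mod $2$ homology class is the image of the fundamental class of a closed smooth manifold. We thus obtain a closed $ak$-dimensional manifold $\Sigma$ and a continuous map $\phi:\Sigma\to V_i$, such that ${\rm pr}_i\circ\phi$ has mod $2$ degree one.

{\em Step 3: Contradiction.} Apply Lemma \ref{lem-bu} with $p={\rm pr}_i\circ\phi$, $h=\pi_i\circ\Theta\circ\phi$, and $d=2\ell$. It yields $v\in P$ and points $u^g\in V_i$ with $u_i^g=gv$, at which $\pi_i\circ\Theta$ takes the same nonzero value. By (ii) and \eqref{eq-unif},
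\begin{equation}
 \psi_i(\Theta(u^1),gv)\geq\psi_i(\Theta(u^g),u^g_i)-\kappa>0\qquad\text{for all }g\in G\,.
\end{equation}
This contradicts \eqref{eq-orbit}.
\end{proof}

\section{Gaussian transport in the maximum norm}\label{sec-transport}

Let $\gamma:=\gamma_M^{\otimes N}$ on $\cX$. We refer to the components $z_j\in\R^M$ of $Z\in\cX$ as its rows. A probability measure on $\cX$ is called {\em $R$-spread} if for every $I\subseteq\{1,\dots,N\}$, the joint law of the rows in $I$ has density at most $R^{|I|}$ relative to $\gamma_M^{\otimes I}$. This is the Gaussian analogue of the spread condition in \cite{alwz,fknp}. The use of logarithmically many rounds below is modeled on those works.

\begin{theorem}\label{thm-transport}
Let $\nu$ be $R$-spread, with $R\geq2$, and let
\begin{equation}\label{eq-rlambda}
 r:=\Big\lceil\log_2\frac{4N\log R}{\eta}\Big\rceil\,,\qquad
 \lambda:=\log R+r\log(M+1)+2\log\frac{8rMN}\eta\,.
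\end{equation}
Then there is a coupling $(Z,\Xi)$ of $\nu$ and $\gamma$ such that
\begin{equation}
 \PP\big(\,\|Z-\Xi\|>r\sqrt{20\lambda}\;\big)\leq\eta\,.
\end{equation}
\end{theorem}

Talagrand's inequality \cite{tal} gives a coupling in which the mean square displacement, averaged over the rows, is at most $2\log R$. We need to control all rows at once.

We follow the coordinatewise monotone (Knothe) transport, but interrupt it in a row as soon as the density has dropped by the factor $e^{-\lambda}$. This limits the displacement of that row. If many rows are interrupted, the density has decreased substantially. If few are, the spread condition bounds the density that remains.

\subsection{Transport of a single row}

All densities are taken relative to Gaussian measure, and inequalities between them hold almost everywhere. For $0\leq\tau\leq M$, let $E^j_\tau$ denote Gaussian averaging over the first $\tau$ coordinates of row $j$. These operators commute, preserve positivity, and do not increase the $L^\infty$ norm.

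\begin{lemma}\label{lem-row}
Let $\mu=\rho\gamma$ be a finite measure on $\cX$ with bounded density, let $\lambda>0$, and fix a row $j$. There exist a measurable map $S:\cX\to\cX$ which changes only row $j$, and a measurable partition $\cX=A_0\cup A_1$, with the following properties. The densities $\rho_0,\rho_1$ of $S_*(\mu|_{A_0})$ and $S_*(\mu|_{A_1})$ satisfy
\begin{equation}\label{eq-row-dens}
 \rho_0\leq E^j_M\rho\,,\qquad
 \rho_1\leq\sum_{\tau=1}^ME^j_\tau\rho\,,\qquad
 \|\rho_1\|_\infty\leq Me^{-\lambda}\|\rho\|_\infty\,,
\end{equation}
and
\begin{equation}\label{eq-row-disp}
 \mu\big(\|S(Z)-Z\|^2>20\lambda\big)\leq2Me^{-\lambda}\mu(\cX)+\mu\big(\max_\tau z_{j,\tau}^2>2\lambda\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
We start with a one-dimensional inequality, which is a form of Maurey's property $(\tau)$, \cite{mau}. Let $\varphi$ be the standard Gaussian density on $\R$, and let $w\varphi$ be a probability density with $w$ bounded. Let $t$ be the non-decreasing map that transports $w\varphi$ to $\varphi$. It is locally Lipschitz on the interval $I$ where the distribution function of $w\varphi$ lies in $(0,1)$, and $t'\varphi(t)=w\varphi$ almost everywhere on $I$. Since
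\begin{equation*}
 \sqrt{\varphi(z)\varphi(t)}=\varphi\Big(\frac{z+t}2\Big)\,e^{-(z-t)^2/8}\,,
\end{equation*}
we obtain
\begin{equation}\label{eq-tau}
 \int_I e^{(z-t)^2/8}\sqrt w\,\varphi\,dz
 =\int_I\sqrt{t'}\,\varphi\Big(\frac{z+t}2\Big)dz
 \leq\int_I\frac{1+t'}2\,\varphi\Big(\frac{z+t}2\Big)dz\leq1\,.
\end{equation}

We may assume $\mu(\cX)=1$. We drop the index $j$, and write $z_1,\dots,z_M$ for the coordinates of row $j$. All functions $E_\tau\rho$ are positive $\mu$-almost everywhere. Given $z_{\tau+1},\dots,z_M$ and the other rows, $z_\tau$ has conditional density $E_{\tau-1}\rho/E_\tau\rho$. Let $t_\tau$ be the image of $z_\tau$ under the corresponding monotone map. It does not depend on $z_1,\dots,z_{\tau-1}$.

Let $S_\tau$ replace $z_1,\dots,z_\tau$ by $t_1,\dots,t_\tau$. By induction on $\tau$,
\begin{equation}\label{eq-push}
 (S_\tau)_*\mu=(E_\tau\rho)\,\gamma\,.
\end{equation}
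In particular, each $t_\tau$ is standard Gaussian under $\mu$. Applying \eqref{eq-tau} successively in $z_1,\dots,z_\tau$ gives
\begin{equation}\label{eq-exp}
 \int\exp\Big(\frac18\sum_{e\leq\tau}(z_e-t_e)^2\Big)\Big(\frac{E_\tau\rho}{\rho}\Big)^{1/2}d\mu\leq1\,.
\end{equation}

Let $A_1$ be the set on which $E_\tau\rho\leq e^{-\lambda}\rho$ for some $\tau\in\{1,\dots,M\}$, and let $\tau_*$ be the least such $\tau$. On the complement $A_0$, let $\tau_*:=M$. We define $S(Z):=S_{\tau_*(Z)}(Z)$.

The first two bounds in \eqref{eq-row-dens} follow from \eqref{eq-push}. Since $(E_\tau\rho)\circ S_\tau=E_\tau\rho$, the image under $S_\tau$ of the restriction of $\mu$ to $A_1\cap\{\tau_*=\tau\}$ is carried by the set where $E_\tau\rho\leq e^{-\lambda}\|\rho\|_\infty$. By \eqref{eq-push}, its density is at most $e^{-\lambda}\|\rho\|_\infty$. Summation over $\tau$ gives the third bound.

By \eqref{eq-exp}, Markov's inequality, and $\gamma_1(z^2>2\lambda)\leq e^{-\lambda}$, we have outside a set of measure $2Me^{-\lambda}$ that
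\begin{equation}
 \sum_{e\leq\tau}(z_e-t_e)^2\leq4\log\frac{\rho}{E_\tau\rho}+8\lambda
 \quad{\rm and}\quad t_\tau^2\leq2\lambda\,,\qquad\tau=1,\dots,M\,.
\end{equation}
For $\tau=\tau_*-1$, the logarithm is less than $\lambda$. Hence the coordinates preceding $\tau_*$ contribute at most $12\lambda$ to $\|S(Z)-Z\|^2$. If $z_{\tau_*}^2\leq2\lambda$, then the coordinate $\tau_*$ contributes at most $8\lambda$. This proves \eqref{eq-row-disp}.
\end{proof}

\subsection{A sweep through all rows}

\begin{lemma}\label{lem-sweep}
Let $\lambda>0$, and let $Z$ have an $R$-spread law with density $\rho$. There is a random vector $Z'$ on the same probability space, whose law is $(M+1)R$-spread with density $\rho'$, such that
\begin{align}
 \log\|\rho'\|_\infty&\leq\tfrac12\log\|\rho\|_\infty+MN\sqrt{Re^{-\lambda}}\,,\label{eq-halve}\\
 \PP\big(\|Z'-Z\|^2>20\lambda\big)&\leq MN(R+2)e^{-\lambda}\,.\label{eq-sweep-disp}
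\end{align}
\end{lemma}

\begin{proof}
We construct random vectors $Z^{(j)}$, and random sets $J^{(j)}\subseteq\{1,\dots,j\}$ of interrupted rows, starting from $Z^{(0)}=Z$ and $J^{(0)}=\emptyset$. At step $j$, we apply Lemma \ref{lem-row} in row $j$ separately to each of the measures
\begin{equation}
 \PP\big(Z^{(j-1)}\in\cdot\;,\;J^{(j-1)}=J\big)\,,\qquad J\subseteq\{1,\dots,j-1\}\,.
\end{equation}
On the event $J^{(j-1)}=J$, we use the resulting map and partition to set $Z^{(j)}:=S(Z^{(j-1)})$. We set $J^{(j)}:=J\cup\{j\}$ if $Z^{(j-1)}\in A_1$, and $J^{(j)}:=J$ otherwise. Finally, $Z':=Z^{(N)}$.

Row $j$ is changed only at step $j$, and before that step its law is at most $R\gamma_M$. Summing \eqref{eq-row-disp} over $J$ and $j$ therefore gives \eqref{eq-sweep-disp}.

By \eqref{eq-row-dens}, the density $\rho^{(j)}$ of $Z^{(j)}$ satisfies
\begin{equation}
 \rho^{(j)}\leq\Big(E^j_M+\sum_{\tau=1}^ME^j_\tau\Big)\rho^{(j-1)}\,.
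\end{equation}
Consider the marginal density of the rows in a set $I$. If $j\in I$, then step $j$ increases its $L^\infty$ norm by at most the factor $M+1$. If $j\notin I$, the marginal is unchanged, because only row $j$ moves. Hence the law of $Z'$ is $(M+1)R$-spread.

Let $\rho_J$ be the density of $\PP(Z'\in\cdot\,,\,J^{(N)}=J)$. The first and third bounds in \eqref{eq-row-dens} give
\begin{equation}
 \|\rho_J\|_\infty\leq(Me^{-\lambda})^{|J|}\,\|\rho\|_\infty\,.
\end{equation}
The first and second bounds give
\begin{equation}
 \rho_J\leq\prod_{j\in J}\Big(\sum_{\tau=1}^ME^j_\tau\Big)\prod_{j\notin J}E^j_M\,\rho\;\leq\;(MR)^{|J|}\,,
\end{equation}
because $\prod_{j\notin J}E^j_M\rho$ is the marginal density of the rows of $Z$ in $J$. Taking the geometric mean of these two estimates and summing over $J$, we find
\begin{equation}
 \|\rho'\|_\infty\leq\|\rho\|_\infty^{1/2}\big(1+M\sqrt{Re^{-\lambda}}\,\big)^N\,,
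\end{equation}
which implies \eqref{eq-halve}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-transport}]
Apply Lemma \ref{lem-sweep} $r$ times, starting from $Z$ with law $\nu$. All laws that occur are $R_*$-spread with $R_*:=(M+1)^rR$, and \eqref{eq-rlambda} gives
\begin{equation}
 \sqrt{R_*e^{-\lambda}}=\frac{\eta}{8rMN}\,.
\end{equation}
By \eqref{eq-sweep-disp}, the total displacement exceeds $r\sqrt{20\lambda}$ with probability at most $2rMNR_*e^{-\lambda}\leq\eta/2$.

The initial density is at most $R^N$. By \eqref{eq-halve}, the final density $\rho_*$ satisfies
\begin{equation}
 \log\|\rho_*\|_\infty\leq2^{-r}N\log R+\frac{\eta}{4r}\leq\frac\eta2\,.
\end{equation}
Therefore, $\int\min(\rho_*,1)\,d\gamma\geq e^{-\eta/2}\geq1-\eta/2$. The final vector can thus be coupled to a vector $\Xi$ of law $\gamma$ so that they agree with probability at least $1-\eta/2$.
\end{proof}

\section{Failure of training near typical data}\label{sec-main}

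\subsection{General loss functions}

Let $L_1,\dots,L_N:\R^Q\to\R$ be continuous. We partition $\{1,\dots,N\}$ into nonempty groups $B_1,\dots,B_n$ of size at most $2^a$, with $a\geq1$, and assume that
\begin{equation}
 L_i^*:=\inf_{y\in\R^Q}\sum_{j\in B_i}L_j(y)
\end{equation}
is finite for each $i$. We say that $\theta$ {\em learns the group} $B_i$ at $X$ if
\begin{equation}
 \sum_{j\in B_i}L_j(f_\theta(x_j))<L_i^*\,,
\end{equation}
that is, if the network does better on $B_i$ than the infimum over constant functions.

\begin{theorem}\label{thm-general}
Assume {\rm (A)}. Let $\Theta:\cD\to\R^K$ be a training map, let $\ell\geq1$ be an integer, and let $\Gamma:=\log(2^a\ell\beta MN/\eta)$. With probability at least $1-\eta$, there exists $X'$ with
\begin{equation}\label{eq-general}
 \|X'-X\|\leq C\Lambda\,\Gamma^2\,a\,\sqrt{\frac{2^a\ell}{M}}
\end{equation}
such that either $X'\notin\cD$, or $\Theta(X')$ learns at most $K/\ell$ groups at $X'$.
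\end{theorem}

\begin{proof}
We let $\Phi$ act on $\cX$ row by row. Let $\cZ$ be the set of $Z\in\cX$ such that either $\Phi(Z)\notin\cD$, or $\Theta(\Phi(Z))$ learns at most $K/\ell$ groups at $\Phi(Z)$. This set is closed. By (A), it suffices to prove for $\zeta=(\zeta_1,\dots,\zeta_N)$ that
\begin{equation}\label{eq-goal}
 \PP\Big(\dist(\zeta,\cZ)\leq C\,\Gamma^2a\sqrt{2^a\ell}\,\Big)\geq1-\eta\,.
\end{equation}

{\em Step 1: A random family of data sets.} Let $k$, $G$ and $P$ be as in Theorem \ref{thm-top}. For $v=(v_1,\dots,v_a)\in P$, define
\begin{equation}
 e(v):=\bigotimes_{b=1}^a\frac{(1,v_b)}{\sqrt2}\;\in\R^{(k+2)^a}\,.
\end{equation}
Since $e(v)\cdot e(v')=\prod_b\frac12(1+v_b\cdot v_b')$, the vectors $e(gv)$, $g\in G$, are orthonormal. Moreover, $|e(v)-e(v')|\leq\sum_b|v_b-v_b'|$.

Choose elements $g_j\in G$ which are distinct within each group $B_i$. Let $A_1,\dots,A_n$ be independent $M\times(k+2)^a$ matrices with independent standard Gaussian entries. For $u\in P^n$, let $Z(u)\in\cX$ have the rows
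\begin{equation}
 z_j(u):=A_i\,e(g_ju_i)\,,\qquad j\in B_i\,.
\end{equation}
By orthonormality, $Z(u)$ has law $\gamma$ for each fixed $u$.

{\em Step 2: Every realization of the family meets $\cZ$.} We may assume that $\Phi(Z(u))\in\cD$ for all $u$, since otherwise the claim holds by definition. Let $F_i(\theta,v):=f_\theta(\Phi(A_ie(v)))$, and
\begin{equation}
 \psi_i(\theta,v):=L_i^*-\sum_{j\in B_i}L_j\big(F_i(\theta,g_jv)\big)\,.
\end{equation}
For each $j$, multiplication by $g_j$ permutes $G$. Therefore,
\begin{equation}
 \sum_{g\in G}\psi_i(\theta,gv)=\sum_{g\in G}\Big(L_i^*-\sum_{j\in B_i}L_j\big(F_i(\theta,gv)\big)\Big)\leq0\,,
\end{equation}
by definition of $L_i^*$. This verifies \eqref{eq-orbit}. Furthermore, $\psi_i(\theta,u_i)>0$ holds exactly when $\theta$ learns $B_i$ at $\Phi(Z(u))$. Theorem \ref{thm-top}, applied to the map $u\mapsto\Theta(\Phi(Z(u)))$, thus yields $u$ with $Z(u)\in\cZ$.

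{\em Step 3: A spread measure close to $\cZ$.} Let $H:=(3MN(k+2)^a/\eta)^{1/2}$. By Markov's inequality for the sum of the squared entries, all $A_i$ have operator norm at most $H$, with probability at least $1-\eta/3$.

Choose a $\frac1{aH}$-net in $S^k$ with at most $(3aH)^{k+1}$ points, and let $\cN\subset P$ be its $a$-th Cartesian power. Then
\begin{equation}
 |\cN|\leq R:=\beta\,(3aH)^{a(k+1)}\,.
\end{equation}
Let $\hat u$ minimize $\dist(Z(u),\cZ)$ over $u\in\cN^n$, with ties broken in a fixed order, and let $\hat Z:=Z(\hat u)$. Rounding the point from Step 2 to the net shows that
\begin{equation}\label{eq-near}
 \PP\big(\dist(\hat Z,\cZ)\leq1\big)\geq1-\eta/3\,.
\end{equation}

The law of $\hat Z$ is $R$-spread. Indeed, the rows of $Z(u)$ in a set $I$ depend on at most $|I|$ of the components $u_i$. These components have at most $R^{|I|}$ possible values in the net, and for each fixed value, the rows have law $\gamma_M^{\otimes I}$. A union bound gives
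\begin{equation}
 \PP\big((\hat z_j)_{j\in I}\in Y\big)\leq R^{|I|}\,\gamma_M^{\otimes I}(Y)
\end{equation}
for all Borel sets $Y$.

{\em Step 4: Transport.} The law of $\zeta$ is also $R$-spread, because $R\geq\beta$. Apply Theorem \ref{thm-transport} to the laws of $\hat Z$ and of $\zeta$, with $\eta/3$ in place of $\eta$, and glue the two couplings along their common marginal $\gamma$. Together with \eqref{eq-near}, this gives
\begin{equation}
 \PP\big(\dist(\zeta,\cZ)\leq1+2r\sqrt{20\lambda}\,\big)\geq1-\eta\,.
\end{equation}
We have $\Gamma\geq1$, $k+1\leq2^{a+1}\ell$, and $\log(3aH)\leq Ca\Gamma$. Hence $\log R\leq Ca^22^a\ell\,\Gamma$. It then follows from \eqref{eq-rlambda} that $r\leq C\Gamma$ and $\lambda\leq Ca^22^a\ell\,\Gamma^2$. This proves \eqref{eq-goal}.
\end{proof}

\begin{corollary}\label{cor-acc}
Assume {\rm (A)} and $Q=1$. Suppose that half of the labels equal $1$, and half equal $-1$. Let $\Theta:\cX\to\R^K$ be continuous. With probability at least $1-\eta$, there exists $X'$ with
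\begin{equation}
 \|X'-X\|\leq C\Lambda\log^2\Big(\frac{\beta KMN}{\delta\eta}\Big)\sqrt{\frac{K+\delta N}{\delta MN}}
\end{equation}
such that $y_jf_{\Theta(X')}(x_j')>0$ holds for at most $(\frac12+\delta)N$ indices $j$.
\end{corollary}

\begin{proof}
Take $a=1$ and $\ell=\lceil K/(\delta N)\rceil$, let the groups be pairs with opposite labels, and let $L_j(y)=-y_jy$. Then $L_i^*=0$, so a pair whose two members are both classified correctly is learned. By Theorem \ref{thm-general}, there are at most $\delta N$ such pairs at $X'$.
\end{proof}

\subsection{The $\cL^2$ cost}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $L_j(y)=|y-y_j|^2$. Choose $a$ with $1/\delta\leq2^a<2/\delta$, and let $n=\lceil N/2^a\rceil$. For any group $B_i$,
\begin{equation}\label{eq-var}
 L_i^*=\frac1{2|B_i|}\sum_{j,j'\in B_i}|y_j-y_{j'}|^2\,,\qquad
 L_i^*\leq\sum_{j\in B_i}|y_j|^2\leq2^a\,.
\end{equation}
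Fix $n$ group sizes between $1$ and $2^a$ with sum $N$, and distribute the indices uniformly at random. By the identity in \eqref{eq-var}, the expectation of $L_i^*$ is $\frac{|B_i|-1}{N-1}\,2N\Cc$. Since $n-1\leq2^{-a}(N-1)$, there is a partition with
\begin{equation}
 \sum_{i=1}^nL_i^*\geq\frac{N-n}{N-1}\,2N\Cc\geq(1-\delta)\,2N\Cc\,.
\end{equation}

We apply Theorem \ref{thm-general} to this partition, with $\ell=\lceil2^aK/(\delta N)\rceil$. If $X'\in\cD$ and at most $K/\ell$ groups are learned, then the other groups give
\begin{equation}
 \cC[\Theta(X'),X']\geq\frac1{2N}\Big(\sum_iL_i^*-\frac{2^aK}{\ell}\Big)
 \geq(1-\delta)\Cc-\frac\delta2\geq\Cc-\delta\,.
\end{equation}
Finally, $a\leq C\delta^{-1/2}$, $2^a\ell\leq4\delta^{-3}(K+N)/N$, and $\Gamma\leq C\log\frac{\beta KMN}{\delta\eta}$. Hence the right hand side of \eqref{eq-general} is at most $\epsilon$.
\end{proof}

\subsection{Trapping of orbits and rank loss}

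\begin{proof}[Proof of Theorem \ref{thm-flow}]
For $X\in\cX$, let
\begin{equation}
 I(X):=\big\{s\in[0,s_{\max}(X))\,\big|\,\cC[\theta(s,X),X]<\Cc-\delta\big\}\,.
\end{equation}
This is an interval, possibly empty, because the cost is non-increasing. By continuous dependence for ordinary differential equations, the set $\{(s,X)\,|\,0\leq s<s_{\max}(X)\}$ is open in $[0,\infty)\times\cX$, and $\theta(s,X)$ is continuous on it. Hence the sets $\cD_s:=\{X\,|\,s\in I(X)\}$ are open. Let $\cD$ be their union.

Choose a locally finite partition of unity $(\chi_\alpha)$ on $\cD$, with $\chi_\alpha$ supported in $\cD_{s_\alpha}$. The function $s(X):=\sum_\alpha\chi_\alpha(X)s_\alpha$ is continuous, and $s(X)\in I(X)$ since $I(X)$ is an interval. Therefore, $\Theta(X):=\theta(s(X),X)$ is a training map whose cost is less than $\Cc-\delta$ everywhere on $\cD$. The point $X'$ given by Theorem \ref{thm-main} must lie outside $\cD$, which is \eqref{eq-stall}.

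For the adapted flow with $s_{\max}(X')>0$, the cost equals $e^{-2s/N}\cC[\theta_0(X'),X']$. Thus \eqref{eq-stall} implies the bound on $s_{\max}(X')$ in \eqref{eq-blowup}. Suppose that $\lambda_{\min}(DD^T)$ were bounded away from zero along the orbit. Then $|\partial_s\theta|$ would be bounded, and $\theta(s)$ would converge to a point of full rank as $s\nearrow s_{\max}(X')$. The solution could then be continued, contrary to its maximality.
\end{proof}

\section{Persistence of the rank condition below the critical radius}\label{sec-sharp}

We use the following consequence of \cite[Theorem 3.3]{agard}, applied to the analytic, non-polynomial function $\sigma'$. Let $p:=2N(k_0+1)+1$. There exist $(w_l,b_l)\in\R^{k_0}\times\R$, $l=1,\dots,p$, such that for every signed measure $\mu$ supported on at most $N$ points of $\R^{k_0}$,
\begin{equation}\label{eq-witness}
 \int\sigma'(w_l\cdot x+b_l)\,d\mu(x)=0\;\text{ for all }l
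 \quad\Longrightarrow\quad\mu=0\,.
\end{equation}
The last step of the proof below is the lazy training argument with a symmetrized initialization, see \cite{cob}.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
We use a separate copy of the same scalar network for each output coordinate. Then $D$ is block diagonal and both flows decouple, so we may assume $Q=1$.

Choose $m$ disjoint blocks of $k_0$ input coordinates, and write $x^{[i]}\in\R^{k_0}$ for the $i$-th block of $x$. The network is
\begin{equation}
 f_\theta(x)=c+\sum_{i=1}^m\sum_{l=1}^p\sum_{\pm}a^\pm_{il}\,\sigma\big(w^\pm_{il}\cdot x^{[i]}+b^\pm_{il}\big)\,.
\end{equation}
It has $2mp(k_0+2)+1\leq CNmk_0^2$ parameters, all of which are trained. At $\theta_0$, we set $(w^\pm_{il},b^\pm_{il})=(w_l,b_l)$, $a^\pm_{il}=\pm A$, and $c=0$, with $A>1$ to be chosen. Thus $f_{\theta_0}=0$.

{\em Step 1: Typical inputs.} Let $d_0:=\sqrt{k_0/M}$. Let $\cG$ be the compact set of $X\in\cX$ such that
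\begin{equation}
 \sum_j|x_j|^2\leq\frac{2N}\eta\qquad{\rm and}\qquad
 |x_j^{[i]}-x_{j'}^{[i]}|\geq d_0\quad\text{for all }i\text{ and }j\neq j'\,.
\end{equation}
The variable $\frac M2|x_j^{[i]}-x_{j'}^{[i]}|^2$ is chi-squared with $k_0$ degrees of freedom. It is smaller than $k_0/2$ with probability at most $e^{-k_0/16}$, \cite[Lemma 1]{lm}. A union bound and Markov's inequality give $\PP(X\in\cG)\geq1-\eta$. Let $\cG'$ denote the closed $\epsilon_0$-neighborhood of $\cG$, which is again compact.

{\em Step 2: Full rank at the initial point.} We claim that for $X'\in\cG'$, the $N\times mp$ matrix
\begin{equation}
 F:=\Big[\sigma'\big(w^+_{il}\cdot (x_j')^{[i]}+b^+_{il}\big)\Big]_{j,(i,l)}
\end{equation}
has rank $N$ at $\theta_0$. Choose $X\in\cG$ with $\|X'-X\|\leq\epsilon_0$. Call $j$ {\em displaced in block $i$} if $|(x_j'-x_j)^{[i]}|\geq d_0/2$. By \eqref{eq-eps0}, each $j$ is displaced in at most $4\epsilon_0^2/d_0^2=4m/9$ blocks.

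Suppose that $F^T\alpha=0$, where $\alpha\in\R^N$ has nonempty support $J$. By \eqref{eq-witness}, in each block $i$, the measure with masses $\alpha_j$ at the points $(x_j')^{[i]}$ vanishes. Hence $J$ splits into classes of size at least two, on each of which $(x_j')^{[i]}$ is constant. Since $X\in\cG$, each class contains at most one index that is not displaced in block $i$. So at least $|J|/2$ indices of $J$ are displaced in every block. Summing over the blocks gives $m|J|/2\leq4m|J|/9$, which is impossible. This proves the claim.

{\em Step 3: Full rank along the orbit.} The matrix $F$ does not depend on the output weights. By compactness of $\cG'$, there are $\kappa>0$ and $0<r_0\leq1$, independent of $A$, such that $FF^T\geq\kappa^2$ whenever $X'\in\cG'$ and $|\theta-\theta_0|\leq r_0$. The columns of $D$ belonging to the biases $b^+_{il}$ are those of $F$, multiplied by $a^+_{il}\geq A-1$. Therefore, on this ball,
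\begin{equation}\label{eq-gap}
 DD^T\geq\kappa_A^2\,,\qquad\kappa_A:=(A-1)\kappa\,.
\end{equation}

As long as the orbit stays in the ball and $\ur\neq0$, both flows satisfy
\begin{equation}\label{eq-length}
 -\partial_s|\ur|\geq\kappa_A\,|\partial_s\theta|\,.
\end{equation}
For the adapted flow, this follows from $-\partial_s|\ur|=|\ur|/N$ and $|\partial_s\theta|\leq|\ur|/(N\kappa_A)$. For the standard flow, it follows from $-\partial_s|\ur|=|\partial_s\theta|\,|D^T\ur|/|\ur|$. If $\ur=0$, the orbit is stationary.

Since $|\ur(0)|\leq\sqrt N$, \eqref{eq-length} bounds the length of the orbit inside the ball by $\sqrt N/\kappa_A$. We choose $A$ so that this is less than $r_0$. Then the orbit never leaves the ball, exists for all $s\geq0$, satisfies \eqref{eq-gap}, and converges. The cost equals $e^{-2s/N}$ times its initial value for the adapted flow, and is at most $e^{-2\kappa_A^2s/N}$ times its initial value for the standard flow. In both cases, the limit has zero cost.
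\end{proof}

\end{document}
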